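# Decoherence Time Exponents and Depth of Partial Isolation for Quantum Harmonic Oscillator Memories with Linear Read-Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unless it is conserved, a partially isolated subsystem of an open quantum harmonic oscillator has a mean-square decoherence time of order $\sqrt\epsilon$ at a small error threshold $\epsilon$. We ask how deep the isolation can be made and which other powers of $\epsilon$ it can produce. A signal of $\ell$ modes is written and retrieved by linear canonical transformations, with no bound on squeezing and no control during storage. We prove that the best decoherence time is either infinite or asymptotic to an explicit multiple of $\epsilon^{1/N}$. The integer $N$, which can be odd or even, is the first order at which the input-output response of the oscillator cannot be matched by a linear system with $2\ell$ fewer variables. For every nonzero system-field coupling matrix, we classify the patterns of exponents obtainable by varying the Hamiltonian. When the coupling leaves at least $\ell$ modes partially isolated, this gives the exact least and largest finite values of $N$.

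## I. INTRODUCTION

A quantum memory is best placed in variables which the environment never reaches. For open quantum harmonic oscillators (OQHOs), governed by linear quantum stochastic differential equations (QSDEs), such variables form decoherence-free subsystems [17] and can be found from the quantum Kalman decomposition [18]. A controllable oscillator has none of them. What matters then is how slowly the noise reaches its different parts.

Vladimirov and Petersen [13] measure memory performance by the time at which the mean-square deviation of selected variables $FX$ from their initial values reaches a relative threshold $\epsilon$. This time is of order $\epsilon$ if the noise drives $FX$ directly. In [14], they show that partial isolation, where the noise arrives only through another subsystem, raises it to order $\sqrt\epsilon$. Networks, finite thresholds and other criteria are treated in their work with Shi [15], [16].

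It is natural to shield the shielding subsystem in turn, and to ask which powers of $\epsilon$ this can give. For a fixed system and initial state, the criterion of [14] does not register further layers (see Section II). Its $\sqrt\epsilon$ law comes from a known deterministic drift, whereas the noise enters only at order $t^3$. We therefore keep the mean-square criterion but allow the reading stage to compensate for the drift.

Let the oscillator have $n$ variables, commutation matrix $\Theta$ and coupling matrix $M\ne0$. Let $\ell$ modes be written and read by arbitrary linear canonical transformations. We obtain three main results.

- The optimal decoherence time is infinite or asymptotic to an explicit multiple of $\epsilon^{1/N_\ell}$. The exponent is determined by the minimal partial realizations of the transfer function (Theorem 1).
- The exponents are encoded in an integer array. For a given $M$, a system of linear inequalities describes exactly the arrays produced by all energy matrices (Theorem 3).
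- Put $r=\operatorname{rank}M$ and $\sigma=\operatorname{rank}(M\Theta M^{\rm T})$. If $2\ell\le n-2r+\sigma$, which is the condition for $\ell$ partially isolated modes to exist, then every finite $N_\ell$ satisfies
$$
\Big\lceil\frac{n-2\ell+2+\sigma}{r}\Big\rceil\le N_\ell\le 2(n-r-\ell+1).
$$
Both bounds are attained for every such $M$ (Theorem 4).

Apart from [14], the closest work is that of Schubert and Plastow [10]. They associate decoherence time scales, with odd powers of time, with directions in phase space through the Hörmander filtration. The underlying short-time scaling of controllability Gramians is classical [11]. A quantum memory, however, needs conjugate pairs of directions, so its lifetime depends on how the commutation relations pair the layers of that filtration. To our knowledge, this pairing has not previously been related to partial realization or classified. The classification adapts the discrepancy recursion of Berlekamp and Massey [8] and of partial realization theory [3], [5] to Hamiltonian symmetry.

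Section II defines the decoherence time with read-out. Section III introduces the isolation levels, and Section IV computes the high-fidelity asymptotics. Section V classifies the isolation types. Section VI finds the extremal exponents over the energy matrix.

## II. OSCILLATOR MEMORY WITH LINEAR READ-OUT

We use the model of [14]. The vector $X$ of $n=2\nu$ system variables satisfies $[X,X^{\rm T}]=2i\Theta$, where
$$
\Theta:=\Theta_\nu,\qquad \Theta_k:=\tfrac12 I_k\otimes\mathbf J,\qquad \mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
It is driven by an even number $m$ of quantum Wiener processes in the vacuum state, independent of the initial system state:
$$
{\rm d}X=AX{\rm d}t+B{\rm d}W,\qquad A=A_0+BJM,\quad A_0=2\Theta R,\quad B=2\Theta M^{\rm T}. \tag{1}
$$
Here $J=I_{m/2}\otimes\mathbf J$, the energy matrix $R$ is real symmetric, and $0\ne M\in\mathbb R^{m\times n}$. Throughout,
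$$
r:=\operatorname{rank}M,\qquad \sigma:=\operatorname{rank}(M\Theta M^{\rm T}),
$$
and $\|\cdot\|$ is the Frobenius norm. The matrices (1) obey the physical realizability identity [7]
$$
A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0. \tag{2}
$$
The solution is $X(t)={\rm e}^{tA}X(0)+Z(t)$. The noise $Z(t)$ has zero mean and is independent of $X(0)$, and the real part of its covariance matrix is
$$
V(t):=\int_0^t{\rm e}^{uA}BB^{\rm T}{\rm e}^{uA^{\rm T}}{\rm d}u.
$$

Initial states are assumed to have finite second moments $P:=\operatorname{Re}\mathbf E(X(0)X(0)^{\rm T})$. Since $P+i\Theta\succcurlyeq0$ and $\Theta$ is nonsingular, $P\succ0$. The $\sqrt\epsilon$ law of [14, Theorem 1] holds when $FB=0$ and $FA\sqrt P\ne0$. If $FB=0$ and the second condition fails, then $FA=0$ and $FX$ is conserved. Thus, for fixed data, that criterion yields no powers other than $\epsilon$ and $\sqrt\epsilon$.

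For $1\le\ell\le\nu$, the $\ell$-mode subsystems are specified by the set
$$
\mathcal F_\ell:=\{F\in\mathbb R^{2\ell\times n}:\ F\Theta F^{\rm T}=\Theta_\ell\}.
$$
The signal is written into $\varphi:=FX(0)$ and retrieved at time $t$ as $KX(t)$, with $F,K\in\mathcal F_\ell$. Both operations can be implemented by Gaussian unitaries. The error $\eta:=KX(t)-\varphi$ has mean square
$$
\Delta_K(t):=\mathbf E(\eta^{\rm T}\eta)=\|(K{\rm e}^{tA}-F)\sqrt P\|^2+\operatorname{Tr}(KV(t)K^{\rm T}). \tag{3}
$$
The choice $K=F$ gives the functional of [14]. Fix the signal size $\mathbf E(\varphi^{\rm T}\varphi)=\Delta_*\ge\ell$, and define
$$
\Delta(t):=\inf_{K\in\mathcal F_\ell}\Delta_K(t),\qquad
\tau_\ell(\epsilon):=\sup\,\inf\{t\ge0:\ \Delta(t)>\epsilon\Delta_*\}. \tag{4}
$$
The supremum is over $F\in\mathcal F_\ell$ and initial states with this signal size. The encoding may depend on $\epsilon$, but it must serve all retrieval times up to the horizon.

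The symplectic eigenvalues of a real matrix $V\succcurlyeq0$ of order $2k$ are the numbers $\lambda_1\ge\dots\ge\lambda_k\ge0$ such that $2i\Theta_kV$ has the eigenvalues $\pm\lambda_j$. They are continuous in $V$ and invariant under symplectic congruences. Let $\lambda_j(t)$ be those of $V(t)$. Hiroshima's theorem [6], [2, Theorem 5] gives
$$
\Phi_\ell(t):=\inf_{K\in\mathcal F_\ell}\operatorname{Tr}(KV(t)K^{\rm T})=2\sum_{j>\nu-\ell}\lambda_j(t). \tag{5}
$$
It is stated there for positive definite matrices. The semi-definite case follows by applying it to $V+\delta I$ and taking the infimum over $\delta>0$.

**Lemma 1.** For every encoding and initial state, $\Delta(t)\ge\Phi_\ell(t)$. Conversely, there are $\theta_0,\kappa>0$, depending only on $\ell$ and $\Delta_*$, with the following property. If $\Phi_\ell(T)<\theta\le\theta_0$, then some $F\in\mathcal F_\ell$ satisfies
$$
\Delta(t)\le\theta+\kappa\theta^2,\qquad 0\le t\le T,
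$$
for every initial state with signal size $\Delta_*$. The read-outs achieving this bound do not depend on the state. □

*Proof.* The first assertion follows from (3). For the second, choose $K\in\mathcal F_\ell$ with $\operatorname{Tr}(KV(T)K^{\rm T})\le\theta$, and put $K_t:=K{\rm e}^{(T-t)A}$. Then $K_t{\rm e}^{tA}=K_0$ and
$$
\operatorname{Tr}(K_tV(t)K_t^{\rm T})=\int_{T-t}^T\|K{\rm e}^{uA}B\|^2{\rm d}u\le\theta.
$$
By (2),
$$
K_t\Theta K_t^{\rm T}=\Theta_\ell-\int_0^{T-t}K{\rm e}^{uA}BJB^{\rm T}{\rm e}^{uA^{\rm T}}K^{\rm T}{\rm d}u,
$$
and the integral has norm at most $\theta$. The map $S\mapsto S^{-1}\Theta_\ell S^{-\rm T}$ into the antisymmetric matrices is a submersion at $S=I$. Hence, for small $\theta$, there are matrices $S_t=I+O(\theta)$ with $S_tK_t\in\mathcal F_\ell$, where the constant depends only on $\ell$.

Take $F:=S_0K_0$ and the read-out $S_tK_t$. The error is
$$
(S_tS_0^{-1}-I)\varphi+S_tK_tZ(t),
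$$
and its mean square is at most $O(\theta^2)\Delta_*+(1+O(\theta))\theta$. ∎

## III. ISOLATION LEVELS AND PARTIAL REALIZATIONS

The directions which the noise reaches in at most $a$ steps form the subspaces
$$
\mathcal K_0:=\{0\},\qquad \mathcal K_a:=\operatorname{im}\begin{bmatrix}B&AB&\dots&A^{a-1}B\end{bmatrix}.
$$
By convention, $\mathcal K_\infty:=\mathbb R^n$, even if $(A,B)$ is not controllable. Since $A-A_0=BJM$, these subspaces are unchanged when $A$ is replaced with $A_0$. The symplectic form $\omega(x,y):=2x^{\rm T}\Theta y$ satisfies
$$
\omega(Bu,y)=u^{\rm T}My,\qquad \omega(A_0x,y)=x^{\rm T}Ry=-\omega(x,A_0y). \tag{6}
$$
Orthogonal complements with respect to $\omega$ are denoted by $(\cdot)^\omega$. We need a standard normal form for flags (compare [9]), and include its short proof.

**Lemma 2.** Let $\omega$ be any antisymmetric bilinear form on a finite-dimensional real space $\mathcal E$, with subspaces $\{0\}=\mathcal E_0\subset\mathcal E_1\subset\dots\subset\mathcal E_\infty=\mathcal E$. There is a basis with the following properties.

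1. Each $\mathcal E_a$ is spanned by a part of the basis.
2. The basis consists of pairs $(x_j,y_j)$ with $\omega(x_j,y_j)=1$ and of unpaired vectors. Any two basis vectors which do not form a pair are $\omega$-orthogonal.

Call the least $a$ with $x\in\mathcal E_a$ the *level* of $x$. The level of $x_j$ can be taken not to exceed that of $y_j$. If $c_{ab}$ counts the basis vectors of level $a$ whose partner has level $b$, then
$$
\operatorname{rank}\omega|_{\mathcal E_p\times\mathcal E_q}=\sum_{a\le p,\ b\le q}c_{ab}. \tag{7}
$$
In particular, the array $c$ does not depend on the basis. □

*Proof.* Start from an ordered basis whose initial segments span the $\mathcal E_a$. This property survives rescaling and adding multiples of earlier vectors to later ones. If $\omega\neq0$, let $x$ be the first basis vector not orthogonal to $\mathcal E$. Let $y$ be the first one not orthogonal to $x$, scaled so that $\omega(x,y)=1$. Then $x$ precedes $y$.

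Replace every other basis vector $v$ with $v-\omega(v,y)x-\omega(x,v)y$. This makes it orthogonal to $x$ and $y$ and, by their choice, adds only earlier vectors. Repeat with the remaining vectors. The resulting matrix of $\omega$ has at most one nonzero entry in each row and column, which gives (7). ∎

For the subspaces $\mathcal K_a$, all basis vectors are paired. We call $c=(c_{ab})_{1\le a,b\le\infty}$ the *isolation type* of the OQHO. If the $j$th pair has levels $a_j\le b_j$, its *exponent* is
$$
e_j:=a_j+b_j-1.
$$
The pairs are numbered so that $e_1\le\dots\le e_\nu\le\infty$.

The exponents can be determined from outside the oscillator. With all output fields retained, its transfer function is $I_m+2JM(sI_n-A)^{-1}B$. Let $\delta_N$ be the least state dimension of a real linear system whose first $N$ Markov parameters are
$$
MB,\ MAB,\ \dots,\ MA^{N-1}B.
$$

**Lemma 3.** For every integer $N\ge1$, the number of exponents $e_j\le N$ equals $\delta_N/2$. □

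*Proof.* Consider the block Hankel matrices $H_{pq}:=(MA^{i+j-2}B)_{1\le i\le p,\,1\le j\le q}$. The subspace $\bigcap_{0\le i<p}\ker(MA^i)$ is unchanged when $A$ is replaced with $A_0$, so by (6) it equals $\mathcal K_p^\omega$. Hence $\operatorname{rank}H_{pq}$ is the rank of $\omega$ on $\mathcal K_p\times\mathcal K_q$.

The minimal partial realization formula [12], [4], valid for any finite sequence of matrices, states that
$$
\delta_N=\sum_{p=1}^N\operatorname{rank}H_{p,N+1-p}-\sum_{p=1}^{N-1}\operatorname{rank}H_{p,N-p}.
$$
After substitution of (7), the coefficient of $c_{ab}$ is $(N+2-a-b)_+-(N+1-a-b)_+$. This is one if $a+b-1\le N$, and zero otherwise. Each pair is counted twice in $c$. ∎

## IV. HIGH-FIDELITY ASYMPTOTICS OF THE DECOHERENCE TIME

In Lemma 4 and the definitions preceding it, we use coordinates in the symplectic basis $x_1,y_1,\dots,x_\nu,y_\nu$. Let $l_k$ be the level of the $k$th basis vector. The $k$th row of $A^iB$ vanishes for $i+1<l_k$. For finite $l_k$, the $k$th row of ${\rm e}^{uA}B$ is therefore $\phi_k(u)+O(u^{l_k})$, where
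$$
\phi_k(u):=\frac{u^{l_k-1}}{(l_k-1)!}\,(A^{l_k-1}B)_{k\bullet}. \tag{8}
$$
The rows of $A^{a-1}B$ of level $a$ are linearly independent, because $\mathcal K_a=\mathcal K_{a-1}+\operatorname{im}(A^{a-1}B)$. Hence the functions (8) are linearly independent in $L^2([0,1],\mathbb R^m)$.

For each finite exponent $N$, take the functions belonging to the pairs with $e_j=N$. Subtract their orthogonal projections onto the span of those belonging to pairs with $e_j<N$. Let $\Xi_N\succ0$ be the Gram matrix of the remainders. Its symplectic eigenvalues, in nonincreasing order, define numbers $\gamma_j>0$ for the indices $j$ with $e_j=N$.

**Lemma 4.** If $e_j=\infty$, then $\lambda_j(t)=0$ for all $t$. Otherwise, $\lambda_j(t)\sim\gamma_jt^{e_j}$ as $t\to0+$. □

*Proof.* If $b_j=\infty$, the row and column of $V(t)$ corresponding to $y_j$ vanish. Apply the symplectic congruence $\operatorname{diag}(\delta,1/\delta)$ to this pair and let $\delta\to0$. This annihilates the row and column of $x_j$ without changing the symplectic eigenvalues. Each such pair thus contributes a zero symplectic eigenvalue and can be deleted.

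On the remaining coordinates,
$$
V_{kk'}(t)=t^{l_k+l_{k'}-1}\,\Xi_{kk'}(t),\qquad \Xi(t)=\Xi+O(t),
$$
where $\Xi\succ0$ is the Gram matrix of the corresponding functions (8). Squeeze the $j$th pair by $\operatorname{diag}(t^{(b_j-a_j)/2},t^{(a_j-b_j)/2})$. This symplectic congruence turns $V(t)$ into
$$
D\,\Xi(t)D,\qquad D:=\operatorname{diag}_j(t^{e_j/2}I_2).
$$

Group the coordinates by increasing exponent. Block Cholesky factorization gives
$$
\Xi(t)=L(t)\operatorname{diag}_N\big(\Xi_N+O(t)\big)L(t)^{\rm T},
$$
with $L(t)$ bounded and block unit lower triangular. Distinct exponents differ by at least one, so $DL(t)D^{-1}=I+O(\sqrt t)$. Also, each block $\Xi_N+O(t)$ is congruent to $\Xi_N$ through a matrix $I+O(t)$. Bring each $\Xi_N$ to Williamson's diagonal form by a constant symplectic congruence. It follows that $V(t)$ is symplectically congruent to
$$
E\Lambda E^{\rm T},\qquad E=I+O(\sqrt t),\qquad \Lambda:=\operatorname{diag}_j(\gamma_jt^{e_j}I_2).
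$$

Write $\mathcal J:=I\otimes\mathbf J$. The required eigenvalues are the positive eigenvalues of the Hermitian matrix $\sqrt\Lambda\,(iE^{\rm T}\mathcal JE)\sqrt\Lambda$. For some $\delta=O(\sqrt t)$, this matrix lies between the two matrices $\sqrt\Lambda\,(i\mathcal J\mp\delta I)\sqrt\Lambda$. Their positive eigenvalues are $(1\mp\delta)\gamma_jt^{e_j}$. Weyl's monotonicity theorem completes the proof, as in the perturbation theory of scaled diagonally dominant matrices [1]. ∎

**Theorem 1.** For the OQHO (1) and $1\le\ell\le\nu$, put $N_\ell:=e_{\nu-\ell+1}$. Then
$$
N_\ell=\min\{N\ge1:\ \delta_N>n-2\ell\}, \tag{9}
$$
with $\min\emptyset=\infty$. If $N_\ell=\infty$, the decoherence time (4) is infinite for every $\epsilon>0$. Otherwise, as $\epsilon\to0+$,
$$
\tau_\ell(\epsilon)\sim\Big(\frac{\epsilon\Delta_*}{2\Gamma_\ell}\Big)^{1/N_\ell}=:\widehat\tau(\epsilon),
\qquad
\Gamma_\ell:=\sum_{j>\nu-\ell:\ e_j=N_\ell}\gamma_j. \tag{10}
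$$
□

*Proof.* Lemma 3 gives (9). If $N_\ell=\infty$, then $\Phi_\ell\equiv0$ by (5) and Lemma 4. Lemma 1 then applies with any $T$ and arbitrarily small $\theta$.

Otherwise, $\Phi_\ell(t)\sim2\Gamma_\ell t^{N_\ell}$, so that $\Phi_\ell(\alpha\widehat\tau)\sim\alpha^{N_\ell}\epsilon\Delta_*$ for each fixed $\alpha>0$. For $\alpha>1$, the first part of Lemma 1 gives $\tau_\ell\le\alpha\widehat\tau$ for small $\epsilon$. For $\alpha<1$, its second part, with $T=\alpha\widehat\tau$ and $\theta=\sqrt\alpha\,\epsilon\Delta_*$, gives $\tau_\ell\ge\alpha\widehat\tau$ for small $\epsilon$. Let $\alpha\to1$. ∎

In other words, $\ell$ modes can be stored with error $o(t^N)$ exactly when the first $N$ terms of the response can be reproduced with $2\ell$ fewer variables. The next theorem shows how much of this is available when the encoding is not adapted to $\epsilon$.

**Theorem 2.** Fix $F\in\mathcal F_\ell$ and the initial state, and let $d\ge0$ be the least integer with $FA^dB\ne0$. Then
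$$
\Delta(t)\sim\frac{\|FA^dB\|^2}{(2d+1)(d!)^2}\,t^{2d+1},\qquad t\to0+. \tag{11}
$$
If there is no such $d$, then $\Delta\equiv0$. Moreover, for an integer $k\ge0$, a matrix $F\in\mathcal F_\ell$ with $F\mathcal K_k=\{0\}$ exists if and only if at least $\ell$ pairs have $a_j>k$. □

*Proof.* The quantity $\theta:=\int_0^t\|F{\rm e}^{-uA}B\|^2{\rm d}u$ is asymptotic to the right-hand side of (11), or vanishes if $d$ does not exist. As in Lemma 1, there is a read-out $K=(I+O(\theta))F{\rm e}^{-tA}\in\mathcal F_\ell$. It gives $\Delta(t)\le\theta+O(\theta^2)$.

For an arbitrary $K$, put $G:=K{\rm e}^{tA}-F$. Since $P\succ0$, (3) gives $\|G\|^2=O(\Delta_K(t))$ uniformly in $K$. The noise term in (3) equals $\int_0^t\|(F+G){\rm e}^{-uA}B\|^2{\rm d}u$. The triangle inequality yields $\sqrt\theta\le(1+O(\sqrt t))\sqrt{\Delta_K(t)}$, which proves (11).

Finally, $F\in\mathcal F_\ell$ and $F\mathcal K_k=\{0\}$ hold exactly when the columns of $2\Theta F^{\rm T}$ form a symplectic basis of a $2\ell$-dimensional subspace of $\mathcal K_k^\omega$. The space $\mathcal K_k^\omega$ is spanned by the basis vectors whose partners have level greater than $k$. The rank of $\omega$ on it is therefore $2\#\{j:a_j>k\}$. ∎

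Fixed encodings thus give only odd exponents, and the lifetime of a pair is limited by its less protected quadrature. Squeezing adapted to $\epsilon$ raises the exponent from $2a_j-1$ to $a_j+b_j-1$.

There are $r$ basis vectors of level one, and $\sigma$ of them are paired among themselves. By Theorem 2 with $k=1$, the largest number of modes which are partially isolated in the sense $FB=0$ of [14] is
$$
\mu:=\nu-r+\sigma/2. \tag{12}
$$

## V. CLASSIFICATION OF ISOLATION TYPES

For an array $c=(c_{ab})_{1\le a,b\le\infty}$ of nonnegative integers, put $s_a(q):=\sum_{b\le q}c_{ab}$. Here $s_a(0)=0$, and $s_a(\infty)$ includes the term $c_{a\infty}$. We call $c$ *admissible* if it is symmetric, has even diagonal entries, and satisfies
$$
\sum_{a,b}c_{ab}=n,\qquad s_1(\infty)=r,\qquad c_{11}=\sigma, \tag{13}
$$
$$
s_{a+1}(q)\le s_a(q+1),\qquad 1\le a<\infty,\quad 1\le q\le\infty. \tag{14}
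$$

We first realize the finite part of such an array on polynomials. Let $\mathcal P:=\mathbb R^r[z]$, and let $\mathcal P_a$ consist of the polynomials of degree less than $a$. Any real $r\times r$ matrices $h_N=(-1)^{N+1}h_N^{\rm T}$, $N\ge0$, define an antisymmetric form on $\mathcal P$ by
$$
\langle z^iu,z^jv\rangle:=(-1)^iu^{\rm T}h_{i+j}v,\qquad u,v\in\mathbb R^r.
$$
It satisfies
$$
\langle zf,g\rangle=-\langle f,zg\rangle. \tag{15}
$$

**Lemma 5.** For any admissible $c$, the matrices $h_N$ can be chosen so that, for all finite $p,q$,
$$
\operatorname{rank}\langle\cdot,\cdot\rangle|_{\mathcal P_p\times\mathcal P_q}=\sum_{a\le p,\ b\le q}c_{ab}. \tag{16}
$$
□

*Proof.* The left-hand side involves only $h_0,\dots,h_{p+q-2}$. Suppose $h_0,\dots,h_{N-1}$ secure (16) for $p+q\le N+1$, which is trivial when $N=0$. We choose $h_N$ so as to extend (16) to $p+q=N+2$. The later matrices are provisionally set to zero.

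*Step 1: the free parameters.* For $0\le i\le N$, let
$$
\mathcal X_i:=\{f\in\mathcal P_{i+1}:\ \langle f,\mathcal P_{N-i}\rangle=0\},
$$
and let $U_i\subset\mathbb R^r$ be the space of coefficients of $z^i$ in its elements. These spaces do not depend on $h_N$. By the induction hypothesis,
$$
\dim U_i=\dim\mathcal X_i-\dim(\mathcal X_i\cap\mathcal P_i)=r-s_{i+1}(N-i). \tag{17}
$$
By (15), $z\mathcal X_i\subset\mathcal X_{i+1}$ for $i<N$, and so $U_0\subset\dots\subset U_N=\mathbb R^r$.

Choose a basis $u_1,\dots,u_r$ adapted to this chain. Put $k_\alpha:=\min\{i:u_\alpha\in U_i\}$, and take $f_\alpha\in\mathcal X_{k_\alpha}$ with leading term $z^{k_\alpha}u_\alpha$. For $k_\alpha+k_\beta\le N$, define
$$
Q_{\alpha\beta}:=(-1)^i\langle z^{i-k_\alpha}f_\alpha,\ z^{N-i-k_\beta}f_\beta\rangle,\qquad k_\alpha\le i\le N-k_\beta.
$$
By (15), this does not depend on $i$, and antisymmetry gives $Q_{\beta\alpha}=(-1)^{N+1}Q_{\alpha\beta}$. Moreover, $Q_{\alpha\beta}$ is the sum of $u_\alpha^{\rm T}h_Nu_\beta$ and its value at $h_N=0$. Hence any values with this symmetry are obtained for a suitable $h_N$.

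*Step 2: reduction to block ranks.* Apply Lemma 2 to $\mathcal P_{N+1}$ with its subspaces $\mathcal P_a$. The space $\mathcal X_i$ is spanned by the basis vectors of level at most $i+1$ which have no partner of level at most $N-i$. Hence the rank of the form on $\mathcal X_i\times\mathcal X_{N-i}$ is the entry $(i+1,N-i+1)$ of the resulting array.

The subspace $\mathcal X_i\cap\mathcal P_i$ is orthogonal to $\mathcal X_{N-i}$. Modulo this subspace, the polynomials $z^{i-k_\alpha}f_\alpha$ with $k_\alpha\le i$ form a basis of $\mathcal X_i$. The same holds with $i$ and $N-i$ exchanged. It therefore suffices to arrange that
$$
\operatorname{rank}(Q_{\alpha\beta})_{k_\alpha\le i,\ k_\beta\le N-i}=d_i:=c_{i+1,N-i+1},\qquad 0\le i\le N. \tag{18}
$$

*Step 3: choice of $Q$.* By (17), $\dim U_i-d_i=r-s_{i+1}(N-i+1)$. This is nonnegative at $i=0$ by (13), and nondecreasing in $i$ by (14). With $d_{-1}:=0$, we obtain
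$$
(d_i-d_{i-1})_+\le\#\{\alpha:\ k_\alpha=i\}. \tag{19}
$$

Split each of the sets $\{i:d_i\ge k\}$, $k=1,2,\dots$, into maximal integer intervals. Counted with multiplicity, these intervals cover each $i$ exactly $d_i$ times, and $(d_i-d_{i-1})_+$ of them start at $i$. Since $d_i=d_{N-i}$, the reflection $i\mapsto N-i$ induces an involution $I\mapsto I'$ of this family.

If $N$ is even, the fixed intervals are those containing $N/2$. Their number $d_{N/2}$ is a diagonal entry of $c$, so it is even. Group them in twos, and replace $[x,N-x]$, $[y,N-y]$ with the mutual reflections $[x,N-y]$, $[y,N-x]$. This preserves the covering numbers and the starting points, and leaves an involution without fixed points.

By (19), we can assign distinct indices $\alpha(I)$ to the intervals so that $k_{\alpha(I)}=\min I$. Put $Q_{\alpha(I)\alpha(I')}=\pm1$, with signs respecting the required symmetry, and set all other entries to zero. Each row and column has at most one nonzero entry. Since $\min I'=N-\max I$, the entry associated with $I$ lies in the block (18) exactly when $i\in I$. This block therefore has rank $d_i$. ∎

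**Theorem 3.** Fix a coupling matrix $M\ne0$. An array $c$ is the isolation type of the OQHO (1) for some energy matrix $R$ if and only if it is admissible. □

*Proof.* *Necessity.* Symmetry, parity and (13) follow from Lemma 2 and (6). By (7),
$$
s_a(q)=\dim\big((\mathcal K_a+\mathcal K_q^\omega)/(\mathcal K_{a-1}+\mathcal K_q^\omega)\big).
$$
We have $A_0\mathcal K_{q+1}^\omega\subset\mathcal K_q^\omega$ by (6), and $\mathcal K_{a+1}=\mathcal K_a+A_0\mathcal K_a$ for $a\ge1$. Thus $A_0$ maps the quotient with indices $(a,q+1)$ onto the quotient with indices $(a+1,q)$. This proves (14), including the case $q=\infty$, where $\mathcal K_\infty^\omega=\{0\}$.

*Sufficiency.* Take the form from Lemma 5. Its kernel $\mathcal Z:=\{f:\langle f,\mathcal P\rangle=0\}$ is invariant under multiplication by $z$. Put $n_a:=s_a(\infty)$ for finite $a$. By (13) and (14), this sequence is nonincreasing, starts at $r$, and is eventually zero.

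The spaces of coefficients of $z^{a-1}$ in $\mathcal Z\cap\mathcal P_a$ increase with $a$. By (16), their dimensions are
$$
r-\sum_{b<\infty}c_{ab}\ge r-n_a.
$$
We can therefore successively choose $g_1,\dots,g_r\in\mathcal Z$ with linearly independent leading coefficients, so that exactly $r-n_a$ of them have degree less than $a$, for each $a$.

Let $\mathcal M$ be the span of all $z^ig_\alpha$, and let $\mathcal E:=\mathcal P/\mathcal M$. By independence of the leading coefficients, those $z^ig_\alpha$ which have degree less than $a$ form a basis of $\mathcal M\cap\mathcal P_a$. Hence the image $\mathcal E_a$ of $\mathcal P_a$ in $\mathcal E$ has dimension $n_1+\dots+n_a$. In particular, $\mathcal E$ is finite-dimensional. Both the form and multiplication by $z$ descend to $\mathcal E$.

By (16), the basis of Lemma 2 for $\mathcal E$ has the prescribed numbers $c_{ab}$ for finite $a,b$. It consequently has $c_{a\infty}$ unpaired vectors of level $a$. Adjoin a partner for each unpaired vector, and also $c_{\infty\infty}/2$ new pairs. This embeds $\mathcal E$ in a symplectic space of dimension $n$.

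The subspace $\mathcal E_1$ has dimension $r$ and carries a form of rank $\sigma$, as does $\operatorname{im}B$. Matching the bases of Lemma 2 for these two single subspaces identifies the new space with $(\mathbb R^n,\omega)$ so that $\mathcal E_1=\operatorname{im}B$.

By (15), the bilinear form $\omega(zx,y)$ on $\mathcal E\times\mathbb R^n$ is symmetric on $\mathcal E\times\mathcal E$. It therefore extends to a symmetric form $x^{\rm T}Ry$ on $\mathbb R^n$. By (6), $A_0=2\Theta R$ acts on $\mathcal E$ as multiplication by $z$. Thus $\mathcal K_a=\mathcal E_a$ for all finite $a$, and the isolation type is $c$. ∎

For example, let $\nu=2$ and $r=1$. A controllable oscillator then has one basis vector on each of the levels $1,2,3,4$. Condition (14) permits the pairing $(1,2),(3,4)$, with exponents $2,6$, and the pairing $(1,4),(2,3)$, with exponents $4,4$. It excludes $(1,3),(2,4)$. The best mode thus lasts for a time of order $\epsilon^{1/6}$ or $\epsilon^{1/4}$, and the dimensions of the subspaces $\mathcal K_a$ do not distinguish the two cases.

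## VI. EXTREMAL DECOHERENCE EXPONENTS OVER THE ENERGY MATRIX

Suppose $\ell\le\mu$, with $\mu$ given by (12). The choice $R=0$ isolates $\ell$ modes completely, and also makes them inaccessible to the fields. The following theorem gives the protection which no Hamiltonian can remove, and the most which is compatible with controllability.

**Theorem 4.** Fix $M\ne0$ and $1\le\ell\le\mu$. As $R$ ranges over the real symmetric matrices,
$$
\min N_\ell=\Big\lceil\frac{n-2\ell+2+\sigma}{r}\Big\rceil,\qquad
\max\{N_\ell:\ N_\ell<\infty\}=2(n-r-\ell+1). \tag{20}
$$
The maximum is attained with $(A,B)$ controllable. □

*Proof.* Since $\mu\ge\ell$ pairs have both levels at least two, $N_\ell\ge3$.

*Lower bound.* Let $N=N_\ell<\infty$. For finite $a$, the row sums $s_a(\infty)$ are at most $r$. Also, $c_{N1}=c_{1N}\le r-\sigma$. Counting the vectors in pairs of exponent at most $N$ gives
$$
n-2\ell+2\le\sum_{a=1}^Ns_a(N+1-a)\le Nr-\sigma.
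$$

*Attainment of the lower bound.* Now let $N$ be the ceiling in (20). The even number $n-2\ell+2+\sigma$ is at least $2r+2$, so $N\ge3$. Write this number as $w_1+\dots+w_r$ with $w_\alpha\in\{N-1,N\}$. The odd summands are equal and even in number. Choose an involution $\alpha\mapsto\alpha'$ which pairs their indices and fixes the others. Put $\chi_\alpha:=2$ for $\alpha\le\sigma$, and $\chi_\alpha:=1$ otherwise.

Start from $c_{11}=\sigma$, $c_{\infty\infty}=2\ell-2$ and zeros elsewhere. For each $\alpha$, add one to the entries of the antidiagonal segment
$$
(a,\ w_\alpha+1-a),\qquad \chi_\alpha\le a\le w_\alpha+1-\chi_{\alpha'}.
$$
Transposition exchanges the segments of $\alpha$ and $\alpha'$, and only segments with odd $w_\alpha$ can meet the diagonal. The array is therefore symmetric with even diagonal. The segments avoid $(1,1)$, contribute $r-\sigma$ to the first row, and have total length $\sum w_\alpha-2\sigma$. This gives (13).

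Attach one unit of $c_{11}$ to each segment with $\chi_\alpha=2$. Within each resulting group, a unit at $(a+1,b)$ is preceded by one at $(a,b')$ with $b'\le b+1$, so (14) holds. Exactly $\ell-1$ exponents are infinite, and the others do not exceed $N$. By Theorem 3, some $R$ has $N_\ell\le N$.

*Upper bound.* Let $N=N_\ell<\infty$ and $k:=\lfloor N/2\rfloor+1\ge2$. Every pair of exponent at least $N$ contains a vector of level at least $k$. One such pair has finite levels, and the row sums are nonincreasing, so all the levels $1,\dots,k$ occur. Thus at least $r+k-2$ basis vectors have level below $k$, and at least $\ell$ have level at least $k$. It follows that $k-1\le n-r-\ell+1$, which settles the even case $N=2k-2$.

If $N=2k-1$, consider a vector of level $k$. Either its partner has level at least $k$, or its pair has exponent less than $N$. In both cases, at least $\ell+1$ vectors have level at least $k$. Hence $k\le n-r-\ell+1$, and the bound follows.

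*Attainment of the upper bound.* Take $r$ vectors of level one and a single vector on each of the levels $2,\dots,n-r+1$. Pair $\sigma$ of the level-one vectors among themselves, and pair the others with the levels $2,\dots,r-\sigma+1$. There remain $2\mu$ levels. Pair the first $2(\mu-\ell)$ of them consecutively, and the last $2\ell$ in reverse order.

The partner level $\pi(a)$ satisfies $\pi(a)\le\pi(a+1)+1$ for $2\le a\le n-r$. Also, $s_1(2)\ge1$. These two facts give (14), so the array is admissible and Theorem 3 applies. No level is infinite, which means that $(A,B)$ is controllable. The $\ell$ largest exponents all equal $2(n-r-\ell+1)$. ∎

When $\sigma=r$, Theorem 3 also identifies the typical exponents. Fill the diagonal of $c$ with entries $r$, followed by a remainder, until the sum is $n$. This array is admissible and gives every $H_{pq}$ its largest possible rank, $\min(pr,qr,n)$. These ranks are then maximal outside a proper algebraic set of energy matrices. Hence $e_j=2\lceil2j/r\rceil-1$ for almost every $R$.

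As an illustration, let $M=\begin{bmatrix}I_2&0\end{bmatrix}$, which describes one lossy cavity coupled to $\nu-1\ge1$ lossless modes. The exponent $N_1$ of the best mode has least value $\nu+1$, typical value $2\nu-1$, and largest finite value $4\nu-4$. The last is attained by the chain of masses and springs
$$
H=\sum_{k=1}^\nu\Big(\frac12p_k^2+q_k^2\Big)+\sum_{k=1}^{\nu-1}q_kq_{k+1}.
$$
Indeed, for $k\ge2$, the coordinates $p_k$ and $q_k$ have levels $2k-2$ and $2k-1$.

For $\nu=2$, the matrix $\Xi_4$ is, up to signs of its off-diagonal entries, the covariance matrix of $u$ and $u^2/2$ with $u$ uniform on $[0,1]$. Its determinant is $1/8640$, so $\gamma_2=1/(24\sqrt{15})$, and (10) becomes
$$
\tau_1(\epsilon)\sim\big(12\sqrt{15}\,\epsilon\Delta_*\big)^{1/4}.
$$
In the same system, the partially isolated mode $(q_2,p_2)$ in a fixed initial state has a decoherence time of order $\epsilon^{1/2}$ under the criterion of [14]. With read-out alone, the order is $\epsilon^{1/3}$ by Theorem 2.

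## REFERENCES

[1] J. Barlow and J. Demmel, Computing accurate eigensystems of scaled diagonally dominant matrices, *SIAM J. Numer. Anal.*, vol. 27, 1990, pp. 762–791.

[2] R. Bhatia and T. Jain, On symplectic eigenvalues of positive definite matrices, *J. Math. Phys.*, vol. 56, 2015, 112201; arXiv:1803.04647.

[3] O. H. Bosgra, On parametrizations for the minimal partial realization problem, *Systems & Control Letters*, vol. 3, 1983, pp. 181–187.

[4] I. Gohberg, M. A. Kaashoek and L. Lerer, On minimality in the partial realization problem, *Systems & Control Letters*, vol. 9, 1987, pp. 97–104.

[5] W. B. Gragg and A. Lindquist, On the partial realization problem, *Linear Algebra Appl.*, vol. 50, 1983, pp. 277–319.

[6] T. Hiroshima, Additivity and multiplicativity properties of some Gaussian channels for Gaussian inputs, *Phys. Rev. A*, vol. 73, 2006, 012330.

[7] M. R. James, H. I. Nurdin and I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Contr.*, vol. 53, 2008, pp. 1787–1803.

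[8] J. L. Massey, Shift-register synthesis and BCH decoding, *IEEE Trans. Inform. Theory*, vol. 15, 1969, pp. 122–127.

[9] R. W. Richardson and T. A. Springer, The Bruhat order on symmetric varieties, *Geom. Dedicata*, vol. 35, 1990, pp. 389–436.

[10] R. Schubert and T. Plastow, Decoherence time scales and the Hörmander condition, arXiv:2307.08799, 2023.

[11] T. I. Seidman, How violent are fast controls?, *Math. Control Signals Systems*, vol. 1, 1988, pp. 89–95.

[12] A. J. Tether, Construction of minimal linear state-variable models from finite input-output data, *IEEE Trans. Automat. Contr.*, vol. 15, 1970, pp. 427–436.

[13] I. G. Vladimirov and I. R. Petersen, Decoherence time in quantum harmonic oscillators as quantum memory systems, *Australian and New Zealand Control Conference*, 2024, pp. 211–216; arXiv:2310.17232.

[14] I. G. Vladimirov and I. R. Petersen, Optimization of partially isolated quantum harmonic oscillator memory systems by mean square decoherence time criteria, arXiv:2409.15720, 2024.

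[15] I. G. Vladimirov, I. R. Petersen and G. Shi, Decoherence time maximization and partial isolation for open quantum harmonic oscillator memory networks, arXiv:2503.20675, 2025.

[16] I. G. Vladimirov, I. R. Petersen and G. Shi, Quantum memory optimisation using finite-horizon, decoherence time and discounted mean-square performance criteria, arXiv:2510.08299, 2025.

[17] N. Yamamoto, Decoherence-free linear quantum subsystems, *IEEE Trans. Automat. Contr.*, vol. 59, 2014, pp. 1845–1857; arXiv:1210.2632.

[18] G. Zhang, J. Li, Z. Dong and I. R. Petersen, The quantum Kalman decomposition: a Gramian matrix approach, arXiv:2312.16082.
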